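# PLUG-IN SEQUENTIAL MONTE CARLO COLLAPSES ON TIGHT HARD CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The simplest particle method for hard-constrained diffusion discards a particle whenever its Tweedie estimate is infeasible. This plug-in rule is known to waste good particles, but the distribution of those it keeps does not seem to have been studied. We analyze it for bands of half-width $\varepsilon$ around a hypersurface, such as slabs and annuli. With an exact model, infinitely many particles and a fine time grid, the output concentrates as $\varepsilon\to0$ where the data log-density is most concave across the band, however unlikely those points are. At a nondegenerate maximizer the collapse has width $\varepsilon^{1/3}$ and a Gaussian limit whose covariance is given by the Airy function. The same points are selected if the tolerance vanishes first and the grid is refined afterwards. For a slab and a generic mixture of Gaussians with a common isotropic covariance, the samples escape to infinity.

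## 1 INTRODUCTION

Hard-constrained diffusion aims to sample $\tilde p(x)\propto p(x)\mathbf 1_C(x)$, where $p$ is represented by a diffusion model and $C$ is a feasible set. Often $C$ is a tolerance band, which requires some quantity to lie within $\varepsilon$ of a prescribed value. The annulus and the porosity window of Anonymous (2026) both have this form.

Projection methods enforce such constraints by moving intermediate states into $C$ (Christopher et al., 2024). Their bias is easy to picture, since mass gathers on the boundary of $C$.

Sequential Monte Carlo (SMC) instead reweights particles by a potential. The exact potential is the conditional probability of ending in $C$. Its crudest substitute is the *plug-in potential* $\mathbf 1_C(\hat x_0(x_t))$, where $\hat x_0$ is Tweedie's estimate. Anonymous (2026) motivate their sampler, UA-SMC, by noting that this substitute eliminates particles that might still have ended in $C$. But eliminating good particles would do little harm if the survivors were representative. We therefore ask: **which distribution does the plug-in sampler actually sample?**

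### 1.1 Our Contributions

One expects a deficit of samples near the walls of the band, and we confirm it. The main effect, however, acts *along* the band. Let $n$ be the unit normal of the band, and define the *cross-curvature*
$$k(x)=-n(x)^\top\nabla^2\log p(x)\,n(x).$$

- We prove that the plug-in sampler maximizes $k$ as the band narrows (Theorem 1). For analytic data and constraints with $k$ nonconstant, its total variation (TV) distance from the target tends to $1$.
- We identify the scale $\varepsilon^{1/3}$ of the collapse and its exact limit law (Theorem 2).
- We prove that the same selection occurs for an equality constraint checked at $m$ times, as $m\to\infty$ (Theorem 3).

### 1.2 Additional Related Works

Consistency results for twisted diffusion samplers assume positive potentials (Wu et al., 2023). The main finite-particle bound of Golowich et al. (2026) involves $\chi^2$ divergences between exact and approximate intermediate targets, which are infinite for the plug-in potential. Theorem 1 of Anonymous (2026) compares these targets one time at a time. It gives zero error at the last step, where the plug-in potential is exact, so it does not detect the effect of earlier eliminations.

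The closest mathematical work concerns thin domains. Sidorova et al. (2004) show that Brownian motion conditioned to a tube of constant width converges to a law equivalent to Brownian motion on the central manifold. This corresponds to isotropic Gaussian data, and there is no collapse. In strips of *variable* width, Dirichlet eigenfunctions localize at the widest point, generically at scale $\varepsilon^{1/2}$ (Friedlander & Solomyak, 2009). Neither result covers our problem. Our band has constant width, and the localization comes from the denoiser, whose effect fades just as the sample is produced.

We borrow three ideas: the martingale view of the posterior mean (Eldan, 2013), the cosine transform of the taboo process (Knight, 1969), and the principle that selection increases mean fitness (Fisher, 1930). Our explanation of the exponent follows the freeze-out heuristic of Zurek (1985).

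### 1.3 Organization

Section 2 defines the plug-in law, and Section 3 rewrites it as a selection process. Section 4 states the results, and Section 5 applies them to examples. All proofs are in Appendix A.

## 2 BACKGROUND

### 2.1 Diffusion Models

Let $d\ge2$, $X_0\sim p$, and $X_t=X_0+B_t$ for $0\le t\le T<\infty$, where $B$ is an independent Brownian motion. Variance-preserving models are rescalings of this process and have the same Tweedie estimates. Write
$$Z_t=\hat x_0(X_t)=\mathbb E[X_0\mid X_t],\qquad \Sigma_t=\operatorname{Cov}(X_0\mid X_t).$$
Sampling runs the exact reverse process. All drifts and martingales below refer to decreasing $t$.

**Assumption A.** We have $p=e^{-U}$ with $U(x)=\frac12x^\top\Theta x+F(x)$, where $\Theta\succ0$ and $F$ is smooth with bounded derivatives of each order $\ge1$.

This includes every compactly supported law convolved with a nondegenerate Gaussian. Log-concavity is not required.

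**Assumption B.** The set $\Gamma$ is a hyperplane, or a smooth compact connected hypersurface without boundary. Its signed distance function is $\phi$, with $n=\nabla\phi$, and the feasible set is $C_\varepsilon=\{|\phi|\le\varepsilon\}$.

Both assumptions hold throughout. The target is $\tilde p_\varepsilon=p(\cdot\mid C_\varepsilon)$. As $\varepsilon\to0$ it converges weakly to $\tilde p_0\propto p\,dS$, where $dS$ is surface measure on $\Gamma$.

### 2.2 Sequential Monte Carlo

With plug-in potentials, a particle that fails one check has weight zero from then on. The infinite-particle output for checks at $0=t_0<\dots<t_m=T$ is therefore
$$\operatorname{Law}\big(X_0\mid Z_{t_j}\in C_\varepsilon\text{ for }j=0,\dots,m\big).\tag{1}$$
Let $S_t$ be the event that $Z$ stays in $C_\varepsilon$ throughout $[t,T]$. Since paths are continuous, (1) converges in TV as the mesh vanishes to the *plug-in law*
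$$\nu_\varepsilon=\operatorname{Law}(X_0\mid S_0).$$

## 3 PLUG-IN SAMPLING AS SELECTION

Below, $\varepsilon$ is small, and $c,K$ denote positive constants independent of $\varepsilon$ and $m$.

### 3.1 The Volatility of the Predicted Margin

**Lemma 1.** *The process $Z$ is a driftless diffusion with diffusion matrix $a_t=A_t^2$, where $A_t(Z_t)=\Sigma_t/t$. On $[0,T]\times\mathbb R^d$, the function $A$ is smooth, uniformly positive definite, and bounded together with each derivative. Moreover, $A_0=I$ and $\partial_tA|_{t=0}=-\nabla^2U$. The density of $Z_T$ is smooth and positive, with Gaussian decay.*

The predicted margin $\phi(Z_t)$ therefore has variance rate
$$W_t=|A_tn|^2=1-2t\,k_t,\qquad k_0=k.\tag{2}$$
Here $k_t(z)$ is smooth and bounded, with bounded derivatives, on a fixed tube around $\Gamma$. Set
$$k^*=\sup_\Gamma k,\qquad W_t^*=\inf_\Gamma W_t,\qquad G_t=W_t-W_t^*\ \text{ on }\Gamma.$$

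### 3.2 Replacing the Walls by a Weight

Put $\omega=\pi/(2\varepsilon)$ and $\lambda=\omega^2/2$. Let $P_y$ be the orthogonal projector onto the tangent space of $\Gamma$ at $y$.

**Lemma 2.** *There exist a function $u=(1+O(\varepsilon))\cos(\omega\phi)$, a bounded function $b$, smooth maps $\Pi_t$ from the tube onto $\Gamma$, and a law $\mathbb Q$ under which $Z$ is Markov and stays in $C_\varepsilon$, with the following properties.*

1. *Let $\Lambda_t=\exp\big(-\int_t^T(\lambda W+b)(s,Z_s)\,ds\big)$. There is a constant $c_\varepsilon\asymp\varepsilon$ such that, for all bounded $f$,*
$$\mathbb E[\mathbf 1_{S_t}u(t,Z_t)f(Z_t)]=c_\varepsilon\,\mathbb E_{\mathbb Q}[\Lambda_tf(Z_t)].$$
2. *Under $\mathbb Q$, the margin $\phi(Z)$ has drift $-\omega W\tan(\omega\phi)$ and variance rate $W$.*
3. *The process $Y_t=\Pi_t(Z_t)$ stays within $K\varepsilon$ of $Z_t$. Under $\mathbb Q$ its drift is bounded by $K$, and its diffusion matrix satisfies $\alpha\succeq cP_Y$ and $\alpha=P_Y+O(t+\varepsilon)$.*

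### 3.3 The Selection Equation

For a function $f$ of the state at time $t$, let $\eta_t(f)=\mathbb E_{\mathbb Q}[\Lambda_tf]/\mathbb E_{\mathbb Q}\Lambda_t$. Let $\mathcal Df$ denote the drift of $f$ under $\mathbb Q$, including the term $-\partial_tf$. For $f(t,Y_t)$ bounded with bounded derivatives, Itô's formula gives
$$-\frac{d}{dt}\eta_t(f)=\eta_t(\mathcal Df)-\operatorname{Cov}_{\eta_t}(f,\lambda W+b).\tag{3}$$
Thus the population diffuses along $\Gamma$ at a rate of order one, while being selected with fitness $2\lambda t\,k_t$.

This suggests the exponent. Near a quadratic maximum of $k$, the equilibrium width is $(\lambda t)^{-1/4}$ and the relaxation time is $(\lambda t)^{-1/2}$. Equilibrium is lost when the relaxation time exceeds the remaining time $t$. That happens at $t\approx\lambda^{-1/3}$, when the width is $\lambda^{-1/6}\asymp\varepsilon^{1/3}$.

## 4 THEORETICAL RESULTS

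**Proposition 1.** *The survival probability satisfies*
$$\lim_{\varepsilon\to0}\varepsilon^2\log\Pr(S_0)=-\frac{\pi^2}{8}\int_0^TW_t^*\,dt.$$

The infimum is inside the integral: at each noise level, the survivors sit where the predicted margin fluctuates least. This alone says nothing about the output, because $W_0\equiv1$. The next result shows that the preference persists to the end.

**Theorem 1.** *Let $X\sim\nu_\varepsilon$ and $\varepsilon\to0$. Then*
$$k(X)\to k^*\quad\text{in probability},$$
*and $\phi(X)/\varepsilon$ converges in law to the density $\frac\pi4\cos\frac{\pi r}2$ on $[-1,1]$. Consequently,*
$$\liminf_{\varepsilon\to0}\|\nu_\varepsilon-\tilde p_\varepsilon\|_{\rm TV}\ge\tilde p_0(k<k^*).$$
*The right side equals $1$ if $U$ and $\Gamma$ are real analytic and $k$ is not constant on $\Gamma$.*

The supremum $k^*$ need not be attained. When it is attained at a single nondegenerate point, we obtain the full limit law.

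**Theorem 2.** *Suppose that $k|_\Gamma$ has a maximizer $y^*$ with Hessian $-H\prec0$, and is bounded away from $k^*$ outside each neighborhood of $y^*$. For $X\sim\nu_\varepsilon$,*
$$\varepsilon^{-1/3}(X-y^*)\ \Longrightarrow\ \mathcal N\big(0,\kappa H^{-1/3}\big),\qquad \kappa=\Big(\frac2\pi\Big)^{2/3}\frac{\operatorname{Ai}(0)}{|\operatorname{Ai}'(0)|}\approx1.015.$$
*The Gaussian lives on the tangent space at $y^*$. The convergence is joint with that of $\phi(X)/\varepsilon$, and the two limits are independent.*

The limit involves neither $T$, nor $p(y^*)$, nor the score at $y^*$. In particular, applying the checks only during a short, fixed final interval does not change it.

A real sampler has finitely many steps, which may be much longer than $\varepsilon^2$. We therefore also take the limits in the opposite order. Let $\nu^{(m)}$ be the weak limit of (1) as $\varepsilon\to0$, with $t_j=jT/m$.

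**Theorem 3.** *For $X\sim\nu^{(m)}$, we have $k(X)\to k^*$ in probability as $m\to\infty$.*

UA-SMC is not subject to this bias. Its potentials are positive, so its weights telescope and its infinite-particle law depends only on the last potential.

## 5 ANALYTICAL EXAMPLES

### 5.1 Collapse onto an Arbitrary Point

Let $\Gamma=\{x_1=0\}$. Choose any $y^*\in\Gamma$ and any $\delta>0$, and take
$$U(x)=\tfrac12|x|^2+\delta x_1^2e^{-|x-y^*|^2}+\text{const}.$$
The density is within a factor $e^{\pm\delta}$ of the standard Gaussian, and $\tilde p_0$ is exactly standard Gaussian on $\Gamma$. However, $k(y)=1+2\delta e^{-|y-y^*|^2}$ on $\Gamma$. By Theorem 2, the output collapses onto $y^*$, however far into the tail it lies.

### 5.2 Escape to Infinity

Let $p$ be a finite mixture of Gaussians $\mathcal N(\mu_i,\sigma^2I)$, with component label $J$. Then
$$k(x)=\sigma^{-2}-\sigma^{-4}\operatorname{Var}\big(n(x)\cdot\mu_J\mid X_0=x\big).\tag{4}$$
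Let $\Gamma$ be a hyperplane. Suppose the numbers $n\cdot\mu_i$ are not all equal and the projections of the $\mu_i$ onto $\Gamma$ are distinct. Then $k<\sigma^{-2}$ everywhere. Along a generic ray in $\Gamma$ one component takes all the posterior weight, so $k^*=\sigma^{-2}$. Theorem 1 gives $|X|\to\infty$ in probability.

### 5.3 The Ring of Ten Gaussians

Anonymous (2026, Section 5.1) place ten equally spaced means on the circle of radius $6$, with $\sigma^2=1/2$. Their constraint is the annulus of half-width $1$ around the circle of radius $7$. We narrow this annulus.

By (4), $k=2-144v$ on $\Gamma$. Here $v$ is the variance of $\cos(\vartheta-\vartheta_i)$ under weights proportional to $e^{84\cos(\vartheta-\vartheta_i)}$, where $\vartheta$ and $\vartheta_i$ are the angles of $x$ and $\mu_i$. Midway between two modes,
$$v\le16\,e^{-84(\cos18^\circ-\cos54^\circ)}<10^{-12}.$$
At angular distance $\gamma$ from the nearest midpoint, the two largest cosines differ by $s=2\sin18^\circ\sin\gamma\le0.191$. Hence $v\ge s^2e^{-84s}/100$, which exceeds $10^{-11}$ when $\gamma\ge10^{-4}$ radians.

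The plug-in samples therefore end up in the **gaps between the modes**, where the target density is about thirty times below its peak. At the modes, $k$ is only about $10^{-6}$ below $k^*$, so this limit is remote from the published experiment.

### 5.4 The Effect of Ten Checks

The mechanism can be strong at ordinary step counts. Consider two clusters whose label is observed at every noise level. Across a slab, they are centered Gaussians with variances $1$ and $2$.

In a cluster of variance $\sigma^2$, the margin is a Gaussian martingale with variance $\sigma^4/(\sigma^2+t)$ at time $t$. Multiplying the densities of its increments at zero shows that, as $\varepsilon\to0$, the law (1) reweights the cluster by
$$\sigma^{-1}\prod_{j=1}^m(1+t_j/\sigma^2).$$
The correct factor is $\sigma^{-1}$. With $t_j=j/m$, the odds between the clusters are wrong by a factor of about $6.3$ for $m=10$, and by more than $10^7$ for $m=100$.

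## 6 CONCLUDING REMARKS

On a tight band, the plug-in sampler selects the samples whose feasibility is easiest to predict, whatever their probability. Our results concern the exact reverse process with infinitely many particles. We have treated the two iterated limits in $\varepsilon$ and $m$, but not arbitrary joint limits. We also leave open the case of constant $k$, where higher-order terms of $W_t$ may still cause selection.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Proof of Lemma 1

Put $R_t=t(I+t\Theta)^{-1}$ and $\zeta_t=(I+t\Theta)^{-1}X_t$. The posterior of $X_0$ is $\mathcal N(\zeta_t,R_t)$ tilted by $e^{-F}$. Define $g_t=\log\big(e^{-F}*\mathcal N(0,R_t)\big)$.

Each derivative of $e^{-F}$ is bounded by a constant times $e^{-F}$, and $\partial_te^{g}=\frac12\dot R_t:\nabla^2e^{g}$. Hence every derivative of $g$ of order at least one in $(t,\zeta)$ is bounded. Differentiating the Gaussian integral gives
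$$Z_t=\zeta_t+R_t\nabla g_t(\zeta_t),\qquad \Sigma_t/t=(I+R_t\nabla^2g_t)(I+t\Theta)^{-1}.\tag{5}$$

The posterior has Fisher information at most $(t^{-1}+K)I$, so the Cramér–Rao inequality gives $\Sigma_t/t\succeq(1+KT)^{-1}I$. The Jacobian $I+R_t\nabla^2g_t$ of the map $\zeta\mapsto z$ therefore has a uniformly bounded inverse. By Hadamard's global inverse theorem the map is a diffeomorphism, and its inverse has bounded derivatives in $(t,z)$. This proves the regularity of $A$. The expansion at $t=0$ follows from (5) and $g_0=-F$.

The process $Z$ is a martingale, and the Jacobian of $\hat x_0$ is $\Sigma_t/t$. Itô's formula gives the stated diffusion matrix.

When $F$ is constant, $\zeta$ has independent Gaussian increments. Tilting by $e^{-F(X_0)}$ shows that, in general, its transition density from $t$ to $s<t$ is
$$\mathcal N(\zeta';\zeta,R_t-R_s)\,e^{g_s(\zeta')-g_t(\zeta)}.\tag{6}$$
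Likewise, the density of $\zeta_T$ is proportional to a Gaussian times $e^{g_T}$. Since $g_T$ is Lipschitz, the last claim follows. ∎

### A.2 Proof of Lemma 2

For each $t$, the vector field $e=a_tn/W_t$ satisfies $e\cdot\nabla\phi=1$, so its integral curves cross the tube. Let $\Pi_t(z)$ be the point where the curve through $z$ meets $\Gamma$. Along the same curves, solve
$$n^\top a_t\nabla\chi=-\tfrac12a_t:\nabla^2\phi,\qquad\chi|_\Gamma=0.$$
The functions $\Pi$ and $\chi$ are independent of $\varepsilon$ and have bounded derivatives. Both $\Pi_t(z)-z$ and $\chi$ are $O(|\phi|)$, and $\nabla\Pi_t\,a_tn=0$.

Let $\mathcal G=-\partial_t+\frac12a_t:\nabla^2$ and $u=e^\chi\cos(\omega\phi)$. The sine terms in $\mathcal Gu$ cancel by the choice of $\chi$, leaving
$$\mathcal Gu=-(\lambda W+b)u,\qquad b=-e^{-\chi}\mathcal Ge^\chi.$$
A path that touches a wall crosses it almost surely. So $\mathbf 1_{S_t}u(t,Z_t)/\Lambda_t$ is a bounded nonnegative martingale. Its mean is $c_\varepsilon=\mathbb E[u(T,Z_T);Z_T\in C_\varepsilon]\asymp\varepsilon$. Use its terminal value, divided by $c_\varepsilon$, as the density of $\mathbb Q$. This gives (i) and the Markov property.

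By Girsanov's theorem, the drift of $Z$ under $\mathbb Q$ is
$$a\nabla\log u=a\nabla\chi-\omega\tan(\omega\phi)\,an.$$
With the equation for $\chi$, this gives (ii). The matrix $\nabla\Pi$ annihilates the unbounded term, so $Y$ has bounded drift.

The diffusion matrix of $Y$ is $\alpha=\nabla\Pi\,a\,\nabla\Pi^\top$, whose range is tangent to $\Gamma$ at $Y$. On $\Gamma$, the matrix $\nabla\Pi_t$ is a projection onto the tangent space, and it is orthogonal when $t=0$. Smoothness and ellipticity give the rest of (iii). ∎

### A.3 The Profile Across the Band

The next lemma passes from $\eta_0$ to $\nu_\varepsilon$.

**Lemma 3.** *Let $g$ be continuous on $[-1,1]$. Let $f=f_\varepsilon$ satisfy $|f|\le K$ and have Lipschitz constant at most $K\varepsilon^{-1/3}$. Then*
$$\nu_\varepsilon\big(g(\phi/\varepsilon)f\big)=\eta_0(f(Y))\int_{-1}^1g(r)\,\tfrac\pi4\cos\tfrac{\pi r}2\,dr+o(1),$$
*and $\Pr(S_0)\sim\frac4\pi c_\varepsilon\mathbb E_{\mathbb Q}\Lambda_0$.*

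*Proof.* Let $\vartheta=\pi/2-\omega\phi$ and $e_j=\sin((j+1)\vartheta)/\sin\vartheta$. These functions are bounded, and Lemma 2(ii) gives $\mathcal De_j=-j(j+2)\lambda We_j$.

Take $h=\varepsilon^{3/2}$. On $[0,h]$ we have $W=1+O(h)$. For fixed $j\ge1$, solving the linear equation for the conditional mean gives
$$\mathbb E_{\mathbb Q}[e_j(Z_0)\mid Z_h]=O(e^{-\lambda h}+h).$$
Also $\Lambda_0=\Lambda_he^{-\lambda h}(1+O(\varepsilon))$ and $\mathbb E_{\mathbb Q}[|Y_0-Y_h|\mid Z_h]=O(\varepsilon^{3/4})$. Hence $\eta_0(e_jf(Y))\to0$.

As functions of $r=\phi/\varepsilon$, the $e_j$ span a dense subspace of $C[-1,1]$. They are orthogonal for the probability density $\cos^2(\pi r/2)$, and $e_0=1$. Therefore
$$\eta_0\big(g(\phi/\varepsilon)f(Y)\big)=\eta_0(f(Y))\int_{-1}^1g(r)\cos^2\tfrac{\pi r}2\,dr+o(1).\tag{7}$$

By Lemma 2(i), $\nu_\varepsilon$ is proportional to $u^{-1}\eta_0$. It remains to control the wall layer $L_\delta=\{(1-\delta)\varepsilon<|\phi|\le\varepsilon\}$. We use two estimates under the original law.

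- Since $\mathcal G(\varepsilon^2-\phi^2)\le-c$, optional stopping and Markov's inequality show that a particle at $z$ survives for time $\varepsilon^2$ with probability at most $K(1-\phi(z)^2/\varepsilon^2)\le Ku$.
- Given $Z_{\varepsilon^2}=z\in C_\varepsilon$, the variable $(\phi(Z_0)-\phi(z))/\varepsilon$ converges in law to $\mathcal N(0,1)$, uniformly in $z$. So $Z_0\in L_\delta$ with probability at most $\delta+o(1)$.

Apply these on $[\varepsilon^2,2\varepsilon^2]$ and $[0,\varepsilon^2]$, and then use $\Lambda_{2\varepsilon^2}\le K\Lambda_0$:
$$\Pr(S_0,\,Z_0\in L_\delta)\le K(\delta+o(1))\,\mathbb E[\mathbf 1_{S_{2\varepsilon^2}}u]\le K(\delta+o(1))\,\mathbb E[\mathbf 1_{S_0}u].$$
Thus $\eta_0(u^{-1}\mathbf 1_{L_\delta})\le K\delta+o(1)$. By truncation, (7) extends to the function $g(r)/\cos(\pi r/2)$. In particular, $\eta_0(1/u)\to4/\pi$. Both claims follow, since $f(Z_0)=f(Y_0)+o(1)$. ∎

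### A.4 Proof of Proposition 1

Fix a smooth path $y_t$ in $\Gamma$ and a small $\delta>0$. Let $q_t=\delta^2-|Y_t-y_t|^2$. Short chords of $\Gamma$ are nearly tangent. So while $q>0$, Lemma 2(iii) shows that $q$ has bounded drift and variance rate at least $c(\delta^2-q)$. Consequently,
$$\mathcal D(q^2)\ge c(\delta^2-q)-K'q\ge-K''q^2,$$
where $K'$ and $K''$ depend on the path and on $\delta$, but not on $\varepsilon$.

On $\{q_T>0\}$, the process $e^{K''(T-t)}q_t^2$, stopped at zero, is therefore a submartingale. This gives
$$\delta^4\,\mathbb Q(q_t>0\text{ for all }t)\ge e^{-K''T}\,\mathbb E_{\mathbb Q}(q_T)_+^2.$$
The right side stays bounded away from zero, because the law of $Y_T$ converges to one with a positive density on $\Gamma$. Restricting to this event yields
$$\limsup_{\varepsilon\to0}\,-\lambda^{-1}\log\mathbb E_{\mathbb Q}\Lambda_0\le\int_0^TW_t(y_t)\,dt+K\delta.$$

The function $W$ is bounded and uniformly Lipschitz in $t$, and $\Gamma$ is connected. A path that moves quickly between finitely many near-minimizers thus brings the integral arbitrarily close to $\int_0^TW_t^*\,dt$.

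On the other hand, differentiating $\log\mathbb E_{\mathbb Q}\Lambda_t$ gives
$$-\lambda^{-1}\log\mathbb E_{\mathbb Q}\Lambda_0=\int_0^T\big[W_t^*+\eta_t(G_t(Y))\big]dt+O(\varepsilon).$$
Since $G\ge0$, we conclude that
$$\int_0^T\eta_t(G_t(Y))\,dt\to0.\tag{8}$$
The proposition now follows from Lemma 3. ∎

### A.5 Proof of Theorem 1

Apply (3) to $f=k_t(Y)$. The drift term and the covariance with $b$ are bounded. For the remaining term, use (2) and the inequality $4\operatorname{Cov}(f,f')\ge-\operatorname{Var}(f-f')$:
$$-\operatorname{Cov}(f,\lambda W)=2\lambda t\operatorname{Cov}\big(k_t(Y),k_t(Z)\big)\ge-K\lambda t\varepsilon^2\ge-K.$$
Integrating gives, uniformly in $\varepsilon$,
$$\eta_0(k(Y))\ge\eta_t(k_t(Y))-Kt.\tag{9}$$

Fix $\tau\in(0,T/2]$. Since $G_t=2t(\sup_\Gamma k_t-k_t)$, statement (8) provides a time $t\in[\tau,2\tau]$ with
$$\eta_t(k_t(Y))\ge\sup_\Gamma k_t-o(1)\ge k^*-K\tau-o(1).$$
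Insert this in (9), let $\varepsilon\to0$, and then let $\tau\to0$. We obtain $\eta_0(k(Y))\to k^*$.

Lemma 3 gives $\nu_\varepsilon(k)\to k^*$ and the cosine profile. Since $k\le k^*+K\varepsilon$ on $C_\varepsilon$, convergence in probability follows.

For the TV bound, test both laws on the open set $\{k<k^*-\delta\}$ and let $\delta\to0$. The last claim holds because the level sets of a nonconstant analytic function on a connected manifold have measure zero. ∎

### A.6 Proof of Theorem 2

By the implicit function theorem, there is $\bar t>0$ such that $k_t|_\Gamma$ has a unique maximizer $y_t^*$ for $t\le\bar t$, and it is smooth in $t$. With $D=|Y-y_t^*|^2$,
$$c\,t\min(D,1)\le G_t(Y)\le KtD.\tag{10}$$
By (2), the rate in $\Lambda$ is
$$\lambda W_t(Z)+b=\lambda W_t^*+\lambda G_t(Y)+O(t\sqrt\lambda+1).\tag{11}$$
The first term is deterministic and cancels in $\eta$. Put $\ell=\lambda^{-1/6}$.

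**Step 1: a fixed fraction of the mass follows the maximizer.** For $t\in[\ell^2,\bar t]$, define
$$\beta=\beta_0\sqrt{\lambda t},\qquad\psi=e^{-\beta D/2}(1-D/\rho^2)_+.$$
Here $\rho$ is a small constant and $\beta_0$ is a large one. On $\{D<\rho^2\}$ we have $|\mathcal DD|\le K$, and the variance rate $\sigma_D^2$ of $D$ is at least $cD$. On this set,
$$\mathcal D\psi=\Big(\tfrac12D\,\partial_t\beta-\tfrac12\beta\,\mathcal DD+\tfrac18\beta^2\sigma_D^2\Big)\psi+\rho^{-2}e^{-\beta D/2}\Big(\tfrac12\beta\sigma_D^2-\mathcal DD\Big).$$
Since $\beta\ge\beta_0\lambda^{1/3}\to\infty$, the last term is nonnegative for $D\ge\rho^2/2$. Elsewhere it is at least $-K\psi$. Also $\partial_t\beta\ge0$, so
$$\mathcal D\psi\ge(c\beta^2D-K\beta)\psi.$$
By Tanaka's formula, the kink at $D=\rho^2$ contributes only a nonnegative term.

Using (10), fix $\beta_0$ so that $c\beta^2D\ge\lambda G_t(Y)$. The error in (11) is $O(\sqrt{\lambda t})$. Hence (3) gives, in the sense of measures,
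$$-\frac d{dt}\log\eta_t(\psi)\ge\lambda\,\eta_t(G_t(Y))-K\sqrt{\lambda t}.$$

Fix a constant $M$. Separating the cases $D\ge M/\sqrt{\lambda t}$ and $D<M/\sqrt{\lambda t}$, we find for large $\lambda$ that
$$\lambda G_t(Y)\ge cM\sqrt{\lambda t}\,\big(1-2e^{\beta_0M/2}\psi\big).$$
Put $c_M=\frac14e^{-\beta_0M/2}$. Whenever $\eta_t(\psi)\le c_M$, its logarithm thus grows at rate at least $(cM/2-K)\sqrt{\lambda t}$ as $t$ decreases. Here $c$ and $K$ do not depend on $M$.

By (8) and (10), some $t\in[\bar t/2,\bar t]$ has $\eta_t(D\le\rho^2/2)\ge1/2$. At that time $\eta_t(\psi)\ge e^{-K\sqrt\lambda}$. If $M$ is large enough, $\eta_t(\psi)$ therefore reaches $c_M$ before $t$ falls to $\bar t/4$, and it cannot drop below $c_M$ afterwards. We conclude that
$$\eta_t\big(e^{-\beta D/2}\big)\ge c_M\qquad\text{for }\ell^2\le t\le\bar t/4.\tag{12}$$

**Step 2: the final window.** Rescale by $t=\ell^2\tau$ and $\xi=(Y-y^*)/\ell$, and fix $L\ge1$. For $\tau\le L$ we have $|y_t^*-y^*|=o(\ell)$. By (12), there are constants $c_0,K_0$, independent of $L$, such that
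$$\eta_{L\ell^2}(|\xi|\le K_0)\ge c_0\quad\text{for all small }\varepsilon.$$

The error in (11) integrates to $o(1)$ over this window. The remaining rate, in units of $\tau$, is $\ell^2\lambda G_t(Y)\ge0$. It converges to $\tau\,\xi^\top H\xi$ uniformly on bounded sets. By (10), it is at least $c\tau\min(|\xi|^2,\ell^{-2})-o(1)$.

By Lemma 2(iii), from convergent starting points $\xi$ converges in law to Brownian motion on the tangent space $E$ at $y^*$. From any starting point, its maximal displacement is bounded in $L^2$. The lower bound on the rate then shows that the expected weight from $|\xi|\ge N$ vanishes as $\varepsilon\to0$ and then $N\to\infty$.

Pass to any subsequence along which the law of $\xi$ under $\eta_{L\ell^2}$ converges vaguely to a subprobability measure $\mu$ on $E$. Then $\mu(|\xi|\le K_0)\ge c_0$, and for bounded continuous $f$,
$$\eta_0(f(\xi))\to\frac{\mu(\mathcal P_Lf)}{\mu(\mathcal P_L1)}.\tag{13}$$
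Here $w=\mathcal P_\tau f$ is the bounded Feynman–Kac solution of
$$\partial_\tau w=\tfrac12\nabla\!\cdot\!\nabla w-\tau\,\xi^\top H\xi\,w,\qquad w|_{\tau=0}=f.$$

**Step 3: the Airy equation.** Choose coordinates that diagonalize $H$, with eigenvalues $h_j$. Let $v_j$ solve $v_j''=2h_j\tau v_j$ with $v_j(0)=1$ and $v_j'(0)=0$. Substitution verifies that
$$\mathcal P_L[e^{\mathrm i\theta\cdot\xi}]=\prod_jv_j(L)^{-1/2}\exp\Big(-\frac{v_j'(L)}{2v_j(L)}\xi_j^2+\frac{\mathrm i\theta_j\xi_j}{v_j(L)}-\frac{\theta_j^2}2\int_0^Lv_j^{-2}\,d\tau\Big).$$
As $L\to\infty$, standard Airy asymptotics give $v_j(L)\to\infty$ and $v_j'(L)/v_j(L)\sim\sqrt{2h_jL}$.

Let $\Phi(\xi)=\sum_jv_j'(L)\xi_j^2/(2v_j(L))$, and let $\mu'$ be the probability measure proportional to $e^{-\Phi}\mu$. Jensen's inequality gives
$$\mu'(\Phi)\le\log\mu'(e^\Phi)\le-\log\mu(e^{-\Phi})\le\log(1/c_0)+K\sqrt L.$$
So $\mu'(|\xi|^2)\le K$ uniformly for large $L$. By (13),
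$$\limsup_{\varepsilon\to0}\Big|\eta_0(e^{\mathrm i\theta\cdot\xi})-\exp\Big(-\tfrac12\sum_j\theta_j^2\int_0^Lv_j^{-2}\,d\tau\Big)\Big|\le\frac{K|\theta|}{\min_jv_j(L)}.$$
Letting $L\to\infty$ shows that $\xi$ is asymptotically centered Gaussian under $\eta_0$, with variances $V_j=\int_0^\infty v_j^{-2}\,d\tau$.

The function $v_j(\tau)\int_\tau^\infty v_j^{-2}$ is a decaying solution of the same equation, so it is a multiple of $\operatorname{Ai}((2h_j)^{1/3}\tau)$. At zero it has value $V_j$ and derivative $-1$. Therefore
$$\ell^2V_j=(2\lambda h_j)^{-1/3}\frac{\operatorname{Ai}(0)}{|\operatorname{Ai}'(0)|}=\kappa\,\varepsilon^{2/3}h_j^{-1/3}.$$
Finally, apply Lemma 3 with $f(x)=e^{\mathrm i\theta\cdot(x-y^*)/\ell}$. This transfers the limit to $\nu_\varepsilon$ and gives the independence. ∎

### A.7 Proof of Theorem 3

Put $\Delta=T/m$. The vector $(Z_{t_m},\dots,Z_{t_0})$ has a continuous positive density with Gaussian decay. By dominated convergence, $\nu^{(m)}$ is the last marginal of this density restricted to $\Gamma^{m+1}$ and normalized.

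**One step.** Change variables in (6) using (5), and apply Taylor's theorem in $\sqrt\Delta$. Given $Z_t=z$, the density of $v=(Z_{t-\Delta}-z)/\sqrt\Delta$ is
$$\mathcal N(v;0,a_t(z))\big(1+\sqrt\Delta\,Q(v)\big)+O\big(\Delta e^{-c|v|^2}\big),$$
where $Q$ is an odd polynomial of degree at most three with bounded coefficients. The estimate is uniform, because the change of variables is bi-Lipschitz with bounded derivatives.

Near $z\in\Gamma$, the rescaled surface is a graph over its tangent plane. At tangent coordinate $w$, its height is $\sqrt\Delta$ times a quadratic form in $w$, plus $O(\Delta|w|^3)$. Its area element is $1+O(\Delta|w|^2)$. All terms of order $\sqrt\Delta$ in the restricted density are therefore odd in $w$. The Gaussian itself integrates to $(2\pi W_t(z))^{-1/2}$ over the tangent plane.

It follows that the restricted kernel from $t_j$ to $t_{j-1}$ is
$$(2\pi\Delta)^{-1/2}\,w_j(z)\,M_j(z,dz'),\qquad w_j=W_{t_j}^{-1/2}(1+O(\Delta)).$$
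Here $M_j$ is a Markov kernel on $\Gamma$ whose displacement has mean and second moment $O(\Delta)$. After division by $\sqrt\Delta$, the displacement is uniformly close in law to a centered, uniformly nondegenerate Gaussian on the tangent plane.

**Monotonicity.** Let $\eta_m$ be the normalized restriction to $\Gamma$ of the density of $Z_T$, and put $\eta_{j-1}(f)=\eta_j(w_jM_jf)/\eta_j(w_j)$. Then $\eta_0=\nu^{(m)}$.

We have $M_jk_{t_{j-1}}=k_{t_j}+O(\Delta)$. By (2), $W_{t_j}^{-1/2}$ is an increasing function of $k_{t_j}$, so the two have nonnegative covariance. Thus $\eta_{j-1}(k_{t_{j-1}})\ge\eta_j(k_{t_j})-K\Delta$. Summing gives
$$\eta_0(k)\ge\eta_j(k_{t_j})-Kt_j.\tag{14}$$

**Selection.** Fix a smooth path $y_t$ in $\Gamma$ and a small $\delta>0$. Put $\psi_j(z)=(\delta^2-|z-y_{t_j}|^2)_+$. With constants depending on the path and on $\delta$, we have two estimates.

- Where $\psi_j\ge\Delta^{3/4}$, the moment bounds give $M_j\psi_{j-1}\ge\psi_j-K'\Delta$.
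- Where $0<\psi_j<\Delta^{3/4}$, the chain moves inward by order $\sqrt\Delta$ with probability bounded below. So $M_j\psi_{j-1}\ge c'\sqrt\Delta\ge\psi_j$ for small $\Delta$.

Hence $M_j\psi_{j-1}\ge(1-K'\Delta^{1/4})\psi_j$ everywhere. Iterating shows that the chain with kernels $M_j$, started from $\eta_m$, stays within $\delta$ of the path with probability $e^{-o(m)}$. The product $\prod_j\eta_j(w_j)$ equals the expectation of $\prod_jw_j$ along this chain, so
$$\prod_{j=1}^m\eta_j\big(W_{t_j}^{-1/2}\big)\ge e^{-o(m)}\prod_{j=1}^m\big(W_{t_j}(y_{t_j})+K\delta\big)^{-1/2}.$$

Since $W$ is bounded above and below, the $j$-th factor on the left is at most $(W_{t_j}^*)^{-1/2}\exp(-c\,\eta_j(G_{t_j}))$. Choosing the path as in Appendix A.4 and letting $\delta\to0$ gives
$$\frac1m\sum_{j=1}^m\eta_j(G_{t_j})\to0.$$

For fixed $\tau\in(0,T/2]$, some $t_j\in[\tau,2\tau]$ therefore has $\eta_j(k_{t_j})\ge k^*-K\tau-o(1)$. Applying (14) and letting $\tau\to0$ gives $\nu^{(m)}(k)\to k^*$. Since $k\le k^*$ on $\Gamma$, the theorem follows. ∎
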